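# A Short Proof of the Imitation Gap Bound for Causal Imitation Learning with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao, Kleine Buening and Kwiatkowska bound the imitation gap under hidden confounding by $T^2(c\varepsilon\nu+2\delta)$. We prove the stronger bound $T^2c\varepsilon\nu$ with one telescoping sum and one total variation estimate, assuming nothing about the expert-observable confounder. One hypothesis needs correcting: the noise must be $c$-TV stable *conditionally* on the arguments of the $Q$-function, which is how the original proof uses it. With only marginal stability, we show that the statement is false. For Gaussian moving-average noise, our theorem gives a bound of order $T^{5/2}\varepsilon\nu$, and this order is attained.

## 1 Introduction

A guarantee for Imitation Learning (IL) converts an error measured on demonstrations into a bound on lost reward. Hidden confounders complicate this conversion: the expert may act on information that the imitator lacks, and noise hidden from both may disturb states and actions. Shao et al. (2025) treat the two effects together. Their main result, Theorem 4.5, states that a history-dependent imitator $\hat\pi_h$ of a deterministic expert $\pi_E$ satisfies

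$$
J(\pi_E)-J(\hat\pi_h)\le T^2\big(c\,\varepsilon\,\nu(\Pi,k)+2\delta\big). \tag{1}
$$

Here $T$ is the horizon, $\varepsilon$ is the error in a Conditional Moment Restriction (CMR), and $\nu(\Pi,k)$ is the ill-posedness of that restriction. The constant $c$ measures the Total Variation (TV) stability of the noise. Finally, $\delta$ bounds the TV distance between the expert's private variable and its conditional mean given the history.

The original proof replaces the $Q$-function by a surrogate that depends only on the observed history, and pays for this replacement twice. We observe that the replacement is unnecessary. The imitator cannot see the hidden variables, but the analysis may condition on them. The expert's and the imitator's actions are then two translates of the same noise, and stability compares them directly.

This also identifies which distribution has to be stable. The printed hypothesis refers to the law $P(u^\varepsilon_t)$ of the noise, whereas the original proof applies it conditionally. We prove (1) under the conditional hypothesis. We do not prove it under the marginal one, because that version is false.

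This paper makes three contributions.

- We give a self-contained proof of (1), a few lines long, which also removes the term $2\delta$ and the assumption behind it (Theorem 4.2, proved in Appendix B.1).
- We verify the conditional hypothesis for natural classes of correlated noise (Corollaries 4.3 and 4.4).
- We show that marginal stability does not suffice, nor does stability given the past. An averaged form of our hypothesis is necessary for any bound that is linear in $\varepsilon\nu$ and valid for all dynamics (Section 5).

### 1.1 Related Works

**Causal Imitation Learning.** The closest predecessor of (1) is Theorem 5.1 of Swamy et al. (2022a), which concerns temporally correlated noise and an expert without private information. The idea of passing from moment error to action error by ill-posedness, and from action error to TV distance by stability, is theirs. We use it unchanged. Swamy et al. (2022b) study experts who observe a hidden context. Shao et al. (2025) combine the two settings, and their framework also appears in the thesis of Shao (2026). We know of no earlier simplification of their proof and no earlier counterexample to the marginal statement.

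**Performance Differences and Total Variation.** Our telescoping sum is a pathwise form of the performance difference lemma (Kakade and Langford, 2002), or equivalently a standard hybrid argument. Quadratic horizon dependence in offline IL goes back to Ross and Bagnell (2010). Xu et al. (2020) analyse it in total variation, and Foster et al. (2024) compare whole trajectory laws. Block et al. (2023) use added noise to make policies continuous in total variation. We claim no novelty for these tools. What we add is the choice of conditioning, which handles both kinds of confounder at once, and the examples that delimit the result.

## 2 Preliminaries: Total Variation and Stability

All spaces are standard Borel, all maps are measurable, and conditional expectations are taken with regular conditional laws. We write $\|\cdot\|$ for the Euclidean norm and $\delta_{TV}(P,P')=\sup_B|P(B)-P'(B)|$.

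Following Swamy et al. (2022a), the law of a random vector $X\in\mathbb R^d$ is **$c$-TV stable** if

$$
\delta_{TV}(b+X,\;b'+X)\le c\|b-b'\|\qquad\text{for all }b,b'\in\mathbb R^d.
$$

For such an $X$ and any $g:\mathbb R^d\to[0,T]$, the identity $g=\int_0^T\mathbf 1\{g>y\}\,dy$ gives

$$
\mathbb E\,g(b+X)-\mathbb E\,g(b'+X)\le T\min\{1,\;c\|b-b'\|\}. \tag{2}
$$

If $X$ is Gaussian with covariance $\sigma^2I$, the TV distance above equals $2\Phi(\|b-b'\|/(2\sigma))-1$, where $\Phi$ is the standard normal distribution function. The best stability constant is then $1/(\sigma\sqrt{2\pi})$.

## 3 The Causal Imitation Learning Framework

**MDPs with Hidden Confounders.** At each time $t\le T$ there is a state $s_t$, an expert-observable confounder $u^o_t$, and centred noise $u^\varepsilon_t\in\mathbb R^d$ that neither agent observes. A policy issues a *command* $b_t\in\mathbb R^d$, and the system evolves by

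$$
a_t=b_t+u^\varepsilon_t,\qquad (s_{t+1},u^o_{t+1})=f_t(s_t,u^o_t,a_t,w_t). \tag{3}
$$

The exogenous variables

$$
U=(s_1,\;u^o_1,\;u^\varepsilon_1,\dots,u^\varepsilon_T,\;w_1,\dots,w_{T-1})
$$

have an arbitrary joint law that does not depend on the policy. We write $U_{-t}$ for this list with the entry $u^\varepsilon_t$ deleted.

This includes the transition kernels $\mathcal P(\cdot\mid s_t,a_t,(u^o_t,u^\varepsilon_t))$ of Shao et al. (2025). To obtain them, let $w_t$ contain $u^o_{t+1}$, a random seed, and whatever information about $u^\varepsilon_t$ the transition uses.

The reward is $r_t=r(s_t,a_t,u^o_t)\in[0,1]$, so returns are bounded by $T$ as in the original proof. For a reward range of length $L$, our upper bounds are multiplied by $L$. The value $J(\pi)$ is the expected total reward under (3).

**Example 3.1.** Let the $u^\varepsilon_t$ be independent standard normals. Set $u^o_t=0$, $s_1=0$, $s_{t+1}=a_t-u^\varepsilon_t$ and $r_t=\mathbf 1\{s_t\le0\}$. An expert who always commands $0$ earns $T$. An imitator who always commands $\theta>0$ earns $1$, however small $\theta$ is. The noise is stable, but the transition cancels it, so it cannot mask the imitator's error.

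**Causal Imitation Learning.** The deterministic expert commands $\pi_E(s_t,u^o_t)$. The imitator commands $\hat\pi_h(h_t)$, where $h_t=(s_1,a_1,\dots,s_t)$. Unless stated otherwise, $s_t,u^o_t,a_t,r_t$ and $h_t$ now refer to the expert's trajectory.

Let $R_t(a)\in[0,T]$ be the reward collected at times $t,\dots,T$ in the following run, driven by the same $U$: the expert commands before time $t$, the action $a$ is executed at time $t$, and the imitator commands afterwards. A $Q$-function of the imitator is a conditional mean of $R_t(a)$. We ask that the noise be stable under the same conditioning.

**Assumption 3.2 (Conditional Stability).** For each $t$ there is a random variable $Z_t$ that determines $(h_t,u^o_t)$, and a function $Q_t$ with values in $[0,T]$, such that almost surely:

- (a) $\mathbb E[R_t(a)\mid Z_t,u^\varepsilon_t]=Q_t(Z_t,a)$ for all $a$;
- (b) the law of $u^\varepsilon_t$ given $Z_t$ is $c$-TV stable.

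Part (a) can be met in every environment. By (3), $h_t$, $u^o_t$ and $R_t(a)$ are functions of $U_{-t}$, so we may take $Z_t=U_{-t}$ and $Q_t(Z_t,a)=R_t(a)$. The assumption then says only that *each noise term is $c$-TV stable given the other exogenous variables*.

We allow other choices of $Z_t$ in order to cover the conventions of the original proof, which correspond to $Z_t=(h_t,u^o_t)$. Appendix A explains this.

## 4 From CMR Error to the Imitation Gap

For a sequence $g=(g_t)$ along the expert's trajectory, put $\|g\|_2^2=\frac1T\sum_t\mathbb E\|g_t\|^2$. In particular,

$$
\|\pi_E-\pi\|_2^2=\frac1T\sum_{t=1}^T\mathbb E\big\|\pi_E(s_t,u^o_t)-\pi(h_t)\big\|^2 .
$$

Error bounds that hold at every time step also hold for this average.

Shao et al. (2025) assume a noise horizon $k$, meaning that $u^\varepsilon_t$ and $u^\varepsilon_{t-k}$ are independent, and use $h_{t-k}$ as an instrument. The **CMR error** of $\pi$ is $\|\mathbb E[a_t-\pi(h_t)\mid h_{t-k}]\|_2$, where $h_{t-k}$ is empty for $t\le k$.

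**Definition 4.1 (Ill-Posedness; Dikkala et al., 2020; Shao et al., 2025).** For a class $\Pi$ of history-dependent policies, $\nu(\Pi,k)$ is the least constant such that

$$
\|\pi_E-\pi\|_2\le\nu(\Pi,k)\,\big\|\mathbb E[a_t-\pi(h_t)\mid h_{t-k}]\big\|_2\qquad\text{for all }\pi\in\Pi .
$$

We take $\nu(\Pi,k)$ to be finite, since (1) is otherwise vacuous.

To bound the gap, we delay the handover from expert to imitator one step at a time. Each delay translates one noise term, and (2) bounds its cost. The proofs are collected in Appendix B.

**Theorem 4.2 (Imitation Gap Bound).** *Under Assumption 3.2, if $\hat\pi_h\in\Pi$ has CMR error $\varepsilon$, then*

$$
J(\pi_E)-J(\hat\pi_h)\le T^2c\,\varepsilon\,\nu(\Pi,k).
$$

*In particular, (1) holds for every $\delta\ge0$.*

The assumption holds as soon as the noise has one independent stable component. The rest of the noise may be correlated over time and may enter the transitions.

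**Corollary 4.3.** *Suppose that $u^\varepsilon_t=v_t+\xi_t$ for each $t$, where $\xi_t$ is $c$-TV stable and independent of $(v_t,U_{-t})$. Then the conclusion of Theorem 4.2 holds. In particular, marginal stability suffices when each $u^\varepsilon_t$ is independent of $U_{-t}$.*

The experiments of Shao et al. (2025) use Gaussian moving averages. When such noise acts only through the actions, we obtain a bound in terms of its marginal constant.

**Corollary 4.4.** *Let $2\le k<T$ and $u^\varepsilon_t=\sigma k^{-1/2}(q_t+\dots+q_{t-k+1})$. Suppose the $q_j$ are i.i.d. standard Gaussian vectors, independent of $(s_1,u^o_1,w_1,\dots,w_{T-1})$. With $c_0=1/(\sigma\sqrt{2\pi})$,*

$$
J(\pi_E)-J(\hat\pi_h)\le 2\,T^{5/2}c_0\,\varepsilon\,\nu(\Pi,k).
$$

The original proof sometimes writes the expert's command without its argument $u^o_t$. One may therefore wish to measure ill-posedness from a history-dependent version of the expert. A term in $\delta$ then appears, with the TV distance taken conditionally on $h_t$.

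**Corollary 4.5.** *Let $\bar u_t=\mathbb E[u^o_t\mid h_t]$ and $\bar\pi(h_t)=\pi_E(s_t,\bar u_t)$. Define $\bar\nu$ as in Definition 4.1, with $\|\bar\pi-\pi\|_2$ on the left. Suppose that Assumption 3.2 holds and that $\mathbb E\,\delta_{TV}\big(P(u^o_t\mid h_t),P(\bar u_t\mid h_t)\big)\le\delta$ for all $t$. Then*

$$
J(\pi_E)-J(\hat\pi_h)\le T^2(c\,\varepsilon\,\bar\nu+\delta).
$$

**Remark 4.6.** Theorem 4.2 needs no $\delta$ because $\varepsilon\nu(\Pi,k)$ already pays for the expert's private information. Indeed, with $\pi_h(h_t)=\mathbb E[\pi_E(s_t,u^o_t)\mid h_t]$, orthogonality gives

$$
\|\pi_E-\pi_h\|_2^2+\|\pi_h-\hat\pi_h\|_2^2=\|\pi_E-\hat\pi_h\|_2^2\le\varepsilon^2\nu(\Pi,k)^2 .
$$

## 5 Counterexamples

This section explains why the stability hypothesis must be conditional. None of it is used to prove Theorem 4.2. Both counterexamples have additive noise, a finite noise horizon, a deterministic expert and a convex compact policy class. They also have $u^o_t=0$, so every $\delta\ge0$ is admissible.

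### 5.1 Noise That Enters the Transitions

In Example 3.1, take $T\ge2$, $k=1$ and $0<\theta<1$. Let $\Pi$ consist of the constant commands $\eta\in[\theta,1]$. Since $\mathbb E[a_t-\eta\mid h_{t-1}]=-\eta$, we have $\nu(\Pi,1)=1$, and the CMR minimiser $\hat\pi_h=\theta$ has error $\varepsilon=\theta$.

The noise is marginally $\frac12$-TV stable. The marginal reading of (1) would give $T-1\le T^2\theta/2$, which fails for small $\theta$. No other finite factor in place of $T^2$ repairs this.

### 5.2 Moving-Average Noise

The marginal reading also fails when the noise acts only through the actions. The mechanism is classical: a moving average whose spectral density has a zero can be interpolated accurately from its past and future (Kolmogorov, 1941).

**Proposition 5.1.** *Let $T=4m$ with $m\ge2$, and let $u^\varepsilon_t=q_t+q_{t-1}$ for independent standard normals $q_0,\dots,q_T$. There are deterministic dynamics depending only on $(s_t,a_t)$, a reward, an expert, and a class $\Pi$ with $\nu(\Pi,2)=1$, whose CMR minimiser has error $\varepsilon>0$ and satisfies*

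$$
J(\pi_E)-J(\hat\pi_h)\ge T^{5/2}\varepsilon/70 .
$$

This noise is $\frac12$-TV stable both marginally and given the entire past, because it contains the fresh term $q_t$. Under either reading, (1) therefore fails once $T>1225$. The proposition also shows that the exponent in Corollary 4.4 is sharp.

The construction follows the structural equations of Swamy et al. (2022a). Their Theorem 5.1 thus needs the same correction.

### 5.3 Necessity of Conditional Stability

**Proposition 5.2.** *Fix a law of $U$ with square-integrable noise. Suppose that $J(\pi_E)-J(\hat\pi_h)\le C\varepsilon\nu(\Pi,k)$ for all state spaces, dynamics, rewards, experts, classes $\Pi$ and imitators $\hat\pi_h\in\Pi$. Then, for all $t$ and $v\in\mathbb R^d$,*

$$
\mathbb E\,\delta_{TV}\big(P(u^\varepsilon_t\mid U_{-t}),\;P(v+u^\varepsilon_t\mid U_{-t})\big)\le C\|v\|/\sqrt T .
$$

If $U$ is jointly Gaussian, the conditional laws of $u^\varepsilon_t$ are translates of one another, so the expectation can be dropped. In that case, such a constant $C$ exists if and only if Assumption 3.2 holds with $Z_t=U_{-t}$ and some finite $c$.

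## 6 Discussion

The imitation gap bound follows from changing one command at a time while conditioning on the hidden variables. The expert-observable confounder needs no separate treatment. The expert-unobservable noise helps only to the extent that the environment cannot cancel it, whether immediately or at later steps.

**Limitations.** Assumption 3.2 does not follow from the printed marginal hypothesis, and it concerns variables that the demonstrations do not record. Proposition 5.2 is only a partial converse: it gives stability on average and does not match the power of $T$ in Theorem 4.2. Like (1), our bound is informative only when $\varepsilon\nu(\Pi,k)$ is small. By Remark 4.6, this requires the expert's command to be nearly predictable from the history.

**Future Works.** It would be useful to determine the optimal horizon dependence for general stationary Gaussian noise from its spectral density. Another question is which regularity conditions on the dynamics restore the rate $T^2$ for moving averages.

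## References

Block, A., Jadbabaie, A., Pfrommer, D., Simchowitz, M., and Tedrake, R. (2023). Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. arXiv:2307.14619.

Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.

Foster, D. J., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kolmogorov, A. N. (1941). Interpolation and extrapolation of stationary random sequences. *Izv. Akad. Nauk SSSR Ser. Mat.*, 5:3–14.

Ross, S. and Bagnell, J. A. (2010). Efficient reductions for imitation learning. *AISTATS*.

Shao, D. (2026). *Learning Optimal and Sample-Efficient Decision Policies with Guarantees*. DPhil thesis, University of Oxford. arXiv:2602.17978.

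Shao, D., Kleine Buening, T., and Kwiatkowska, M. (2025). Causal imitation learning under expert-observable and expert-unobservable confounding. arXiv:2502.07656; *ICLR* 2026.

Swamy, G., Choudhury, S., Bagnell, J. A., and Wu, Z. S. (2022a). Causal imitation learning under temporally correlated noise. *ICML*. arXiv:2202.01312.

Swamy, G., Choudhury, S., Bagnell, J. A., and Wu, Z. S. (2022b). Sequence model imitation learning with unobserved contexts. *NeurIPS*.

Xu, T., Li, Z., and Yu, Y. (2020). Error bounds of imitating policies and environments. arXiv:2010.11876.

## Appendix A: Relation to the Original Proof

The proof in Appendix B.3 of Shao et al. (2025) has four parts.

1. It invokes the performance difference lemma with a function $Q(s_t,a_t,u^o_t)$.
2. It introduces the surrogate $\tilde Q(h_t,a)=Q(s_t,a,\mathbb E[u^o_t\mid h_t])$ and splits the gap into a surrogate term and a remainder.
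3. It bounds the remainder by two TV comparisons for $u^o_t$, which produce $2\delta$.
4. It bounds the surrogate term by stability and ill-posedness, integrating over $u^\varepsilon_t$ with the history held fixed.

Part 1 takes the value of an executed action to be independent of the noise that produced it. Part 4 treats the noise as a fresh draw from $P(u^\varepsilon_t)$, whatever the other arguments of the $Q$-function. Neither convention follows from the stated model. When both are granted, Assumption 3.2 holds with $Z_t=(h_t,u^o_t)$ and the same $c$, so Theorem 4.2 yields (1) with its original constants.

The proof below eliminates parts 2 and 3. It also replaces the lemma cited in part 1 by an identity that needs no Markov property.

Corollary 4.7 of that paper, on the noiseless case, is a separate claim, since a point mass is not TV stable. It fails for the reward $\mathbf 1\{a_t=0\}$, an expert commanding $0$ and an imitator commanding a small $\varepsilon>0$, where the gap is $T$.

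## Appendix B: Proofs of Main Results

### B.1 Proof of the Imitation Gap Bound

**Theorem 4.2.** *Under Assumption 3.2, $J(\pi_E)-J(\hat\pi_h)\le T^2c\,\varepsilon\,\nu(\Pi,k)$.*

*Proof.* Along the expert's trajectory, put $b_t=\pi_E(s_t,u^o_t)$, $\hat b_t=\hat\pi_h(h_t)$ and $\hat a_t=\hat b_t+u^\varepsilon_t$. Executing $a_t$ leads to the expert's next history, at which the imitator would execute $\hat a_{t+1}$. Hence $R_t(a_t)=r_t+R_{t+1}(\hat a_{t+1})$, where the last term is $0$ for $t=T$. Summing over $t$ and using $\mathbb E\,R_1(\hat a_1)=J(\hat\pi_h)$ gives

$$
J(\pi_E)-J(\hat\pi_h)=\sum_{t=1}^T\mathbb E\big[R_t(a_t)-R_t(\hat a_t)\big]
=\sum_{t=1}^T\mathbb E\big[Q_t(Z_t,b_t+u^\varepsilon_t)-Q_t(Z_t,\hat b_t+u^\varepsilon_t)\big].
$$

The second equality is (a), since $a_t$ and $\hat a_t$ are functions of $(Z_t,u^\varepsilon_t)$. Given $Z_t$, both commands are constants and the noise is stable by (b). Applying (2), then Cauchy–Schwarz, then Definition 4.1,

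$$
J(\pi_E)-J(\hat\pi_h)\le T\sum_{t=1}^T\mathbb E\min\{1,\,c\|b_t-\hat b_t\|\}
\le T^2c\,\|\pi_E-\hat\pi_h\|_2\le T^2c\,\varepsilon\,\nu(\Pi,k). \tag{4}
$$

∎

### B.2 Proofs of Corollaries

**Proof of Corollary 4.3.** Take $Z_t=U_{-t}$. Given $Z_t$, the law of $u^\varepsilon_t$ is a mixture of translates of the law of $\xi_t$. It is $c$-TV stable by convexity of the TV distance, so Theorem 4.2 applies. ∎

**Proof of Corollary 4.4.** Take $Z_t=U_{-t}$. The coordinate processes of the noise are i.i.d., so $u^\varepsilon_t$ given $Z_t$ is Gaussian with covariance $\tau_t^2I$. To bound $\tau_t$, we may assume $d=1$.

Let $z_j=1$ for $j\in\{t,t+k,\dots\}$, let $z_j=-1$ for $j\in\{t+1,t+1+k,\dots\}$, and let $z_j=0$ otherwise. The window sum $z_i+\dots+z_{i-k+1}$ is $1$ for $i=t$. It is $0$ for every other $i$: earlier windows contain only zeros, and each later window contains one $+1$ and one $-1$. Thus $G=\sum_{j\le T}z_jq_j$ satisfies, for $1\le i\le T$,

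$$
\operatorname{Cov}(G,u^\varepsilon_i)=\sigma k^{-1/2}\,\mathbf 1\{i=t\},\qquad \operatorname{Var}G\le2\lceil T/k\rceil\le 4T/k .
$$

The residual $\rho=u^\varepsilon_t-\mathbb E[u^\varepsilon_t\mid Z_t]$ has variance $\tau_t^2$. It differs from $u^\varepsilon_t$ by a linear combination of the other noise terms, so

$$
\sigma^2/k=\operatorname{Cov}(G,\rho)^2\le(4T/k)\,\tau_t^2 .
$$

Therefore $\tau_t\ge\sigma/(2\sqrt T)$, and Theorem 4.2 applies with $c=2\sqrt T\,c_0$. ∎

**Proof of Corollary 4.5.** Given $h_t$, the law of $\bar u_t$ is a point mass. The hypothesis therefore says that $\mathbb P(u^o_t\ne\bar u_t)\le\delta$. In the first inequality of (4), use

$$
\min\{1,\,c\|b_t-\hat b_t\|\}\le\mathbf 1\{u^o_t\ne\bar u_t\}+c\,\|\bar\pi(h_t)-\hat\pi_h(h_t)\| .
$$

Cauchy–Schwarz and $\|\bar\pi-\hat\pi_h\|_2\le\varepsilon\bar\nu$ finish the proof. ∎

### B.3 Proofs of Propositions

**Proof of Proposition 5.1.** Let the state record the time and the past actions, $s_t=(t,a_1,\dots,a_{t-1})$. Set

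$$
\pi_E=0,\qquad \pi_\theta(h_t)=(-1)^t\theta,\qquad \varepsilon=\sqrt2\,m^{-3/2},\qquad \Pi=\{\pi_\theta:\varepsilon\le\theta\le1\}.
$$

On the expert's trajectory, $a_t=q_t+q_{t-1}$ is independent of $h_{t-2}$. Both the CMR error of $\pi_\theta$ and $\|\pi_E-\pi_\theta\|_2$ therefore equal $\theta$. Hence $\nu(\Pi,2)=1$, and the CMR minimiser is $\hat\pi_h=\pi_\varepsilon$. The same holds for the instrument $s_{t-1}$ of Swamy et al. (2022a), which depends only on $q_0,\dots,q_{t-2}$.

For any trajectory, define

$$
S_j=\sum_{t=1}^j(-1)^ta_t,\qquad Y=\sum_{j=1}^m(S_{m+j}-S_j).
$$

The state determines $Y$ once $t>2m$. Let the reward be $\mathbf 1\{Y\le0\}$ at those $2m$ times, and $0$ before.

Under $\pi_\theta$, including the expert's case $\theta=0$, the noise telescopes:

$$
S_j=\theta j+(-1)^jq_j-q_0 .
$$

The term $q_0$ cancels in $Y$, and each of $q_1,\dots,q_{2m}$ appears once with coefficient $\pm1$. So $Y\sim N(\theta m^2,2m)$. Since $\varepsilon m^2=\sqrt{2m}$,

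$$
J(\pi_E)-J(\hat\pi_h)=2m\big(\tfrac12-\Phi(-1)\big)>0.68\,m .
$$

Finally, $T^{5/2}\varepsilon/70=32\sqrt2\,m/70<0.65\,m$. ∎

**Proof of Proposition 5.2.** Fix $t$ and $v\ne0$. Let $\pi_E=0$, let $\hat\pi_h$ command $v$ at time $t$ and $0$ otherwise, and let $\Pi=\{\hat\pi_h\}$. The CMR error is finite. It is also positive, because the residual at time $t$ has mean $-v$. Hence

$$
\varepsilon\,\nu(\Pi,k)=\|\pi_E-\hat\pi_h\|_2=\|v\|/\sqrt T .
$$

Let the state record the time, $(s_1,u^o_1)$, and all past $a_i$ and $w_i$. Up to the order of its entries, $(s_T,a_T)$ is then $(U_{-t},u^\varepsilon_t)$ under the expert and $(U_{-t},v+u^\varepsilon_t)$ under the imitator.

Give reward only at time $T$, equal to the indicator of a set that attains the TV distance between these two laws in the expert's favour. The gap equals that distance, which is therefore at most $C\|v\|/\sqrt T$. The two laws have the same $U_{-t}$-marginal, so their TV distance is the expected TV distance between their conditional laws. ∎
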